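\documentclass[12pt]{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Data Sets for Pointwise Errors in\\ Proper Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locke and Singler [arXiv:2106.10224] obtained pointwise in time error bounds for proper orthogonal decomposition (POD) from a data set without redundancy: one snapshot and the difference quotients (DQs). We ask which data set is best in the worst case, among all fixed linear transformations of the snapshots. For any class of data whose Gram matrices form a compact convex set and whose Kolmogorov widths are $O(r^{-m})$ with $m>1/2$, we show that a data set without redundancy, depending only on the class and the number $r$ of modes, gives pointwise error $O(r^{-m})$. For data bounded in $W^{m,p}$ in time, with integer $m\ge1$, $2\le p\le\infty$, and sufficiently many snapshots, we find the exact worst case rates. Both existing DQ approaches miss the optimal rate $r^{-m}$ by a factor $r^{1/2}$ and are worse than POD without DQs. An explicit set of damped DQs attains the optimal rate. If the data set may not depend on $r$ and $p<\infty$, a factor $\sqrt{\log r}$ is unavoidable, and DQs of order one half lose no more than this. The same rates hold for the pointwise $L^2$ error of the backward Euler reduced order model of the forced heat equation with the $H^1_0$ POD basis.
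\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a low dimensional space from snapshots of the solution of an evolution equation, and Galerkin projection onto this space gives a reduced order model (ROM). The POD space minimizes a mean square error. One usually wants the error to be small at every time, and much of the numerical analysis of POD concerns this gap.

Difference quotients (DQs) are the usual way to close it. Kunisch and Volkwein \cite{KV} added them to the POD data, Iliescu and Wang \cite{IW} asked whether they are needed, and Koc et al.\ \cite{Koc} proved that with DQs the squared pointwise projection error is bounded by a multiple of the sum of the neglected POD eigenvalues. Locke and Singler \cite{LS} then treated the data set itself as something to be designed. They showed that the first snapshot and the DQs, a data set with no redundancy, give the same bounds. Variants with the snapshot mean and with a time scale multiplying the DQs appear in \cite{GJN1,GJN2}. Pointwise bounds without DQs for smooth data are proved in \cite{GN}.

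Each of these bounds is stated in terms of the eigenvalues of its own data set, and changing the data set changes the eigenvalues. The bounds therefore do not tell us which approach has the smaller error. In the experiments of \cite{LS}, POD without DQs is the most accurate, and a comparison of the sizes of the errors is left open there. This leads to the question we study: \textit{Among all data sets made from fixed linear combinations of the snapshots, which one gives the smallest pointwise error, and how close does it come to the best possible subspace?}

We answer this question in the worst case over a class of data. The benchmark is the Kolmogorov width, i.e., the pointwise error of the best $r$ dimensional subspace, chosen separately for each member of the class. Our first result concerns any class whose Gram matrices form a compact convex set. If the widths are $O(r^{-m})$ with $m>1/2$, then for each $r$ a single invertible transformation of the snapshots gives pointwise POD error $O(r^{-m})$ throughout the class. This fails for $m<1/2$, and it fails without convexity.

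Our second result makes everything explicit for data with $m$ time derivatives in $L^p$, where $m\ge1$ is an integer and $2\le p\le\infty$. With sufficiently many snapshots, the worst case pointwise errors have the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
Approach & Worst case error\\
\hline
Snapshots and DQs \cite{KV,Koc}, or one snapshot and DQs \cite{LS} & $r^{-m+1/2}$\\
Snapshots only & $r^{-m+1/((2m+1)p-2)}$\\
One snapshot and DQs of order one half & at most $r^{-m}\sqrt{\log 2r}$\\
One snapshot and damped DQs (depending on $r$) & $r^{-m}$\\
Best subspace & $r^{-m}$\\
\hline
\end{tabular}
\end{center}
For $p<\infty$, no data set that is independent of $r$ can avoid the logarithmic factor for all $r$. For comparison, when $p=2$ the bounds in \cite{Koc,LS} yield the rate $r^{-m+1}$, and the bound in \cite{GN} yields $r^{-m+1/2}$.

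Our third result is that the POD rates in the table also hold for the pointwise $L^2$ ROM error of the heat equation with arbitrary forcing and the $H_0^1$ POD basis, in every space dimension. The pointwise gradient error behaves differently. For that error, in one space dimension, we show that the data set of \cite{LS} has the optimal order among all transformations of full rank.

We mention some related work. Greedy algorithms attain algebraic width rates \cite{Binev}, and optimal snapshot subsets are compared with the widths in \cite{NU}. Those selections depend on the data, while our transformations are fixed before the data are seen. Bounds in terms of the first neglected singular value appear in \cite{KO,HT}. The dyadic sum in Theorem \ref{thm:convex} and the threshold $1/2$ are modeled on results for sampling numbers \cite{KU,DKU}. Our two explicit transformations are known in other settings. The damped DQs are the Prais--Winsten transformation \cite{PW}, and the DQs of order one half come from the square root of the summation matrix, used for example in \cite{FHU}. Fractional DQs were used as POD data for subdiffusion in \cite{JZ}, where the equation dictates their order. To our knowledge, the optimality results and the exact rates are new.

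Section \ref{sec:pod} sets up POD for general data sets, and Section \ref{sec:convex} treats convex classes. The explicit approaches and their rates are in Section \ref{sec:sobolev}, and the ROM analysis is in Section \ref{sec:rom}.

\section{Proper Orthogonal Decomposition}\label{sec:pod}

Let $X$ be a real infinite dimensional Hilbert space. For snapshots $u=(u^j)_{j=1}^N\subset X$, define $U:\R^N\to X$ by $Ua=\sum_j a^ju^j$. The Gram matrix of $u$ is $U^*U$.

\subsection{General Data Sets}

\begin{definition}
A \textit{rule} is a real matrix $L$ with $N$ columns. It produces the POD data $w^i=\sum_jL_{ij}u^j$, with any POD weights absorbed into $L$. The rule has \textit{full rank} if $L^TL$ is invertible, and it is \textit{nonredundant} if $L$ is square and invertible. For a rule of full rank, we set $\kappa(L)=\max_j[(L^TL)^{-1}]_{jj}$.
\end{definition}

A nonredundant rule produces $N$ data vectors, which are linearly independent whenever the snapshots are. For a scalar or Hilbert space valued sequence $z$, write
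\[
W(z)=\sum_i\Big\|\sum_jL_{ij}z^j\Big\|^2 .
\]
The POD eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and modes $\varphi_i$ are the eigenpairs of $UL^TLU^*$. Let $X_r$ be the span of the modes with $i\le r$ and $\lambda_i>0$, and let $\Pi_r$ be the orthogonal projection onto $X_r$. Ties between eigenvalues may be broken in any way. If $P_Y$ is the orthogonal projection onto a subspace $Y$ of dimension at most $r$, the optimality of POD states that
\begin{equation}\label{eq:opt}
\sum_{i>r}\lambda_i=W(u-\Pi_ru)\le W(u-P_Yu).
\end{equation}
We compare the pointwise POD error with the Kolmogorov width:
\[
E_r(L,u)=\max_j\|u^j-\Pi_ru^j\|_X,\qquad
d_r(u)=\min_{\dim Y\le r}\ \max_j\|u^j-P_Yu^j\|_X .
\]
The minimum exists because $Y$ may be taken in the span of the snapshots. For a class $\cF$ of snapshot sequences, let $d_r(\cF)=\sup_{u\in\cF}d_r(u)$.

\subsection{Two Basic Lemmas}

Our upper bounds start from the following observation.

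\begin{lemma}\label{lem:scalar}
Let $\|x\|_X\le1$ and $g^j=(u^j-\Pi_ru^j,x)_X$. Then $W(g)\le\lambda_{r+1}$. If $L$ has full rank, then $\max_j|h^j|^2\le\kappa(L)W(h)$ for all $h\in\R^N$, and
\[
E_r(L,u)^2\le\kappa(L)\,\lambda_{r+1}.
\]
\end{lemma}

\begin{proof}
With $y=x-\Pi_rx$ we have $g=U^*y$, so $W(g)=(UL^TLU^*y,y)_X\le\lambda_{r+1}$. The second claim is the Cauchy--Schwarz inequality for the inner product defined by $L^TL$. Apply it to $g$ and take the supremum over $x$.
\end{proof}

For lower bounds, we hide one component of the data behind $r$ others.

\begin{lemma}\label{lem:hide}
Let $\beta\ge0$, and let $g,h_1,\dots,h_r\in\R^N$ satisfy
\[
(Lg)^TLh_i=0,\qquad W(g)\le\beta,\qquad W\Big(\sum_ia_ih_i\Big)\ge4\beta\sum_ia_i^2\quad\text{for all }a\in\R^r.
\]
Let $\psi_0,\dots,\psi_r$ be orthonormal in $X$, and set
\begin{equation}\label{eq:hide}
u^j=g^j\psi_0+\sum_{i=1}^rh_i^j\psi_i .
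\end{equation}
Then $X_r\subset\spn\{\psi_1,\dots,\psi_r\}$, with equality if $\beta>0$. In particular, $E_r(L,u)\ge\max_j|g^j|$.
\end{lemma}

\begin{proof}
The operator $UL^TLU^*$ has the eigenvector $\psi_0$ with eigenvalue $W(g)\le\beta$. It leaves $\spn\{\psi_1,\dots,\psi_r\}$ invariant, with eigenvalues at least $4\beta$ there, and it vanishes on the orthogonal complement of all the $\psi_i$. This proves the claim for $\beta>0$. If $\beta=0$, then $\psi_0$ lies in the kernel and is orthogonal to $X_r$.
\end{proof}

\section{Optimal Data Sets for Convex Classes}\label{sec:convex}

In this section the index $j$ may label times, parameters, or both.

\begin{definition}
A \textit{convex class} is a set $\cF=\{u:U^*U\in\mathcal G\}$, where $\mathcal G$ is a nonempty compact convex set of positive semidefinite $N\times N$ matrices.
\end{definition}

The quantity $\|Ua\|_X^2$ is linear in the Gram matrix. Hence every bounded class defined by weighted $\ell^p$ bounds, $2\le p\le\infty$, on the norms of linear combinations of the snapshots is convex. This covers the corresponding discrete Sobolev and H\"older balls in any number of variables. Another example comes from the sequences $u^j=Z^{j-1}u^1$ with $\|u^1\|\le1$, where $Z$ is a fixed symmetric matrix with eigenvalues $z_k$. Their Gram matrices form the convex hull of zero and the matrices $(z_k^{i+j-2})_{ij}$.

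\subsection{Pointwise Error Bounds}

\begin{theorem}\label{thm:convex}
Let $\cF$ be a convex class and let $1\le q\le r$ be integers. There is a nonredundant rule $L$ with $\kappa(L)\le1$ such that, for every $u\in\cF$,
\[
E_r(L,u)\le\lambda_{r+1}^{1/2}\le\frac{4r}{r+1-q}\sum_{k\ge0}2^{k/2}\,d_{2^kq}(\cF).
\]
\end{theorem}

\begin{proof}
Set $\ell=r+1-q$, $\delta_k=d_{2^kq}(\cF)$, and $A=\sum_k2^{k/2}\delta_k$. The sum has finitely many nonzero terms. If $A=0$, all members of $\cF$ have rank at most $q$ and we take $L=I$. Otherwise, let $\epsilon=qA^2/\ell$ and define the compact convex set
\[
\mathcal S=\{\Sigma=\Sigma^T:\ \Sigma\succeq\epsilon I,\ \ \Sigma_{jj}\le5\epsilon\text{ for all }j\}.
\]
On $\mathcal G\times\mathcal S$ consider the continuous function
\[
\Phi(G,\Sigma)=\tr\,G(G+\Sigma)^{-1}=N-\tr\,\Sigma(G+\Sigma)^{-1}.
\]
Matrix inversion is operator convex. The first expression therefore shows that $\Phi$ is convex in $\Sigma$, and the second shows that it is concave in $G$.

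We first find a good $\Sigma$ for a single $G=U^*U\in\mathcal G$. Choose subspaces $Y_k$ attaining $d_{2^kq}(u)$, and let $P_k$ be the orthogonal projection onto $Y_0+\cdots+Y_k$. Then
\[
G=U^*P_0U+\sum_{k\ge0}G_k,\qquad G_k=U^*(P_{k+1}-P_k)U\succeq0 .
\]
The first term has rank at most $q$. The matrix $G_k$ has rank at most $2^{k+1}q$ and diagonal entries at most $\delta_k^2$. We omit the indices with $\delta_k=0$, for which $G_k=0$, and put
\[
\Sigma=\epsilon I+\sum_ka_kG_k,\qquad a_k=\frac{4qA\,2^{k/2}}{\ell\,\delta_k}.
\]
Since $\sum_ka_k\delta_k^2=4\epsilon$, we have $\Sigma\in\mathcal S$. If $0\preceq H\preceq G+\Sigma$, then $\tr H(G+\Sigma)^{-1}\le\operatorname{rank}H$. Applying this to $U^*P_0U$ and to each $a_kG_k$ gives
\[
\Phi(G,\Sigma)\le q+\sum_k\frac{2^{k+1}q}{a_k}=q+\frac\ell2 .
\]

By the minimax theorem for continuous concave--convex functions on compact convex sets \cite{Sion}, there is one $\Sigma_*\in\mathcal S$ with $\Phi(G,\Sigma_*)\le q+\ell/2$ for \emph{all} $G\in\mathcal G$. Take $L=(5\epsilon)^{1/2}\Sigma_*^{-1/2}$, so that $\kappa(L)\le1$. The positive POD eigenvalues of $u\in\cF$ are those of $LGL^T$. Hence
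\[
(q+\ell)\frac{\lambda_{r+1}}{5\epsilon+\lambda_{r+1}}\le\sum_i\frac{\lambda_i}{5\epsilon+\lambda_i}=\Phi(G,\Sigma_*)\le q+\frac\ell2 .
\]
It follows that $\lambda_{r+1}\le5\epsilon(2q+\ell)/\ell\le15r^2A^2/\ell^2$, where we used $q\le r$ and $2q+\ell\le3r$. Lemma \ref{lem:scalar} completes the proof.
\end{proof}

A rule that does not depend on $r$ has the advantage of giving nested POD spaces. Such a rule can be obtained at a small cost.

\begin{corollary}\label{cor:rate}
Let $\cF$ be a convex class with $d_k(\cF)\le Dk^{-m}$ for all $k\ge1$, where $m>1/2$ is real. The following hold with $C$ depending only on $m$.
\begin{itemize}
\item[(i)] For each $r\ge1$ there is a nonredundant rule with $E_r(L,u)\le CDr^{-m}$ for all $u\in\cF$.
\item[(ii)] For each $R\ge1$ there is a nonredundant rule with $E_r(L,u)\le CDr^{-m}\sqrt{\log2R}$ for all $u\in\cF$ and all $1\le r\le R$.
\end{itemize}
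\end{corollary}

\begin{proof}
For (i), take $q=\lceil r/2\rceil$ and sum the geometric series. For (ii), let $L_k$ be the rule from (i) for rank $2^k$, where $0\le k\le J=\lfloor\log_2R\rfloor$. Set
\[
L=\Big(\sum_{k=0}^J(L_k^TL_k)^{-1}\Big)^{-1/2}.
\]
Then $\kappa(L)\le J+1$ and $L^TL\preceq L_k^TL_k$, so each POD eigenvalue for $L$ is at most the corresponding one for $L_k$. For $2^k\le r<2^{k+1}$ this gives $\lambda_{r+1}^{1/2}\le CDr^{-m}$. Now use Lemma \ref{lem:scalar}.
\end{proof}

\subsection{The Role of the Assumptions}

The logarithm in Corollary \ref{cor:rate} is shown to be sharp in Theorem \ref{thm:main}. Here we show that convexity cannot be dropped and that the threshold $1/2$ cannot be lowered.

\begin{theorem}\label{thm:limits}
Let $m>0$ and $r\ge1$, and let $N$ be sufficiently large. There is a class $\cF$, with $\max_j\|u^j\|_X\le2$ on $\cF$ and $d_k(\cF)\le2k^{-m}$ for all $k\ge1$, such that $\sup_{u\in\cF}E_r(L,u)\ge2^{-1/2}$ for every rule $L$. If $m<1/2$, the class can be taken to be convex.
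\end{theorem}

\begin{proof}
Fix $2<p<\infty$ and a rule $L$. Using the eigenvectors of $L^TL$, split $\R^N=H^-\oplus H^+$ with $\dim H^-=\lceil N/2\rceil$, so that for some $\beta\ge0$ we have $W(h)\le\beta h^Th$ on $H^-$ and $W(h)\ge\beta h^Th$ on $H^+$. The orthogonal projection onto $H^-$ has a diagonal entry of size at least $1/2$. Hence $H^-$ contains a unit vector $g$ with $\max_j|g^j|\ge2^{-1/2}$.

Let $\tilde h_1,\dots,\tilde h_r$ be a uniformly distributed orthonormal system in $H^+$. Each $\tilde h_i$ is uniform on the unit sphere of $H^+$, so $\mathbb E|\tilde h_i^j|^p\le C_pN^{-p/2}$. Apply Lemma \ref{lem:hide} with $h_i=2\tilde h_i$, and write the data as $u=g\psi_0+v$. By Minkowski's inequality, some realization satisfies
\[
\sum_j\|v^j\|_X^p\le2^pC_p\,r^{p/2}N^{1-p/2}\le r^{-mp}
\]
once $N$ is large, independently of $L$. For this $u$ we have $E_r(L,u)\ge2^{-1/2}$. Also, $d_k(u)\le r^{-m}$ for $1\le k\le r$, and $d_k(u)=0$ for $k>r$. The set of these sequences, as $L$ varies, proves the first claim.

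If $m<1/2$, take $p=1/m$. All these sequences lie in the convex class $\sum_j\|u^j\|_X^p\le2^p$. Projecting onto the span of the $k$ largest snapshots shows that this class has $d_k(\cF)\le2k^{-m}$.
\end{proof}

\section{Two New Approaches to POD with Difference Quotients}\label{sec:sobolev}

We now consider time dependent data on $[0,1]$; other time intervals follow by rescaling. Let $\dt=1/(N-1)$, $t_j=(j-1)\dt$, and $\partial z^j=(z^{j+1}-z^j)/\dt$. Fix an integer $m\ge1$ and $2\le p\le\infty$, and assume $N>m$. Define
\[
\|z\|_p=\Big(\sum_j\dt\,\|z^j\|^p\Big)^{1/p},\qquad\|z\|_{m,p}=\max_{0\le k\le m}\|\partial^kz\|_p .
\]
Each sum runs over the indices where the sequence is defined, and $\|z\|_\infty=\max_j\|z^j\|$. The class and the worst case error are
\[
\cF^{m,p}=\{u:\|u\|_{m,p}\le1\},\qquad\cE_r(L)=\sup_{u\in\cF^{m,p}}E_r(L,u).
\]
The positive constants $c$ and $C$ depend only on $m$ and $p$, and $a\asymp b$ means $cb\le a\le Cb$.

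Standard POD, the standard DQ approach, and the approach of \cite{LS} are the rules with
\[
W^{\rm S}(z)=\|z\|_2^2,\qquad W^{\rm DQ}(z)=\|z\|_2^2+\|\partial z\|_2^2,\qquad W^{\rm DQ1}(z)=\|z^1\|^2+\|\partial z\|_2^2 .
\]
Since $|g^j|\le|g^i|+\|\partial g\|_2$ for all $i$ and $j$, both DQ rules have $\kappa\le2$. We add two nonredundant rules. Both keep the first snapshot, $w^1=u^1$.

The \textit{damped rule} $L_r^{\rm D}$ for rank $r$ uses the data
\begin{equation}\label{eq:damped}
w^{j+1}=\Big(\frac{\dt}{r(2+r\dt)}\Big)^{1/2}\big(\partial u^j+ru^{j+1}\big),\qquad j=1,\dots,N-1 .
\end{equation}
With $\rho=(1+r\dt)^{-1}$, this is equivalent to $u^{j+1}=\rho u^j+(1-\rho^2)^{1/2}w^{j+1}$. Therefore $(L^TL)^{-1}=(\rho^{|i-j|})_{ij}$ for this rule, and $\kappa(L_r^{\rm D})=1$.

The \textit{half order rule} $L^{\rm H}$ uses the data
\begin{equation}\label{eq:half}
w^{j+1}=\sum_{i=1}^jb_{j-i}(u^{i+1}-u^i),\qquad b_n=4^{-n}\binom{2n}{n}\le(n+1)^{-1/2}.
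\end{equation}
This rule does not depend on $r$, $m$, or $p$. Since $\sum_nb_n\xi^n=(1-\xi)^{-1/2}$, its inverse is
\begin{equation}\label{eq:halfinv}
u^{j+1}=w^1+\sum_{i=1}^jb_{j-i}w^{i+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\ge1$ be an integer, $2\le p\le\infty$, and $\gamma=1/((2m+1)p-2)\in[0,1/4]$. In (a)--(e), $r\ge1$, the upper bounds hold for all $N>m$, and the lower bounds hold when also $N\ge10r^2$.
\begin{itemize}
\item[(a)] $d_r(\cF^{m,p})\asymp r^{-m}$.
\item[(b)] $\cE_r(L^{\rm DQ})\asymp r^{-m+1/2}$ and $\cE_r(L^{\rm DQ1})\asymp r^{-m+1/2}$.
\item[(c)] $\cE_r(L^{\rm S})\asymp r^{-m+\gamma}$.
\item[(d)] $\cE_r(L_r^{\rm D})\asymp r^{-m}$.
\item[(e)] $\cE_r(L^{\rm H})\le Cr^{-m}\sqrt{\log2r}$.
\item[(f)] Let $p<\infty$, $R\ge2$, and $N\ge8R+2$. For every rule $L$ there is a rank $r$ with $\sqrt{R/2}\le r\le R$ and $\cE_r(L)\ge cr^{-m}\sqrt{\log R}$.
\end{itemize}
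\end{theorem}

\subsection{Pointwise Error Bounds}

We first compare the eigenvalues of all five rules with the tail $\tau_k=\sum_{i>k}\lambda_i^{\rm DQ1}$.

\begin{lemma}\label{lem:eig}
Let $r\ge2$ and $k=\lfloor(r+1)/3\rfloor$. For arbitrary snapshots, and with an absolute constant $C$,
\[
\lambda_{r+1}^{\rm S}\le Cr^{-3}\tau_k,\qquad\lambda_{r+1}^{\rm D},\ \lambda_{r+1}^{\rm H}\le Cr^{-2}\tau_k,\qquad\lambda_{r+1}^{\rm DQ},\ \lambda_{r+1}^{\rm DQ1}\le Cr^{-1}\tau_k .
\]
If $u\in\cF^{m,p}$, then $\tau_k\le Ck^{2-2m}$, with $C$ depending on $m$.
\end{lemma}

\begin{proof}
Divide $1,\dots,N$ into at most $k$ blocks of at most $\lceil N/k\rceil$ consecutive indices. Each block spans a time of at most $1/k$. If a sequence $y$ vanishes at the first index of every block, summation and the Cauchy--Schwarz inequality on each block give
\begin{equation}\label{eq:poincare}
\|y\|_2\le k^{-1}\|\partial y\|_2 .
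\end{equation}
Let $Y$ be spanned by $X_k^{\rm DQ1}$ and the first snapshot of every block, and let $z=u-P_Yu$. Then $\dim Y\le2k$, $z^1=0$, $\|\partial z\|_2^2\le\tau_k$, and $\|z\|_2^2\le\tau_k/k^2$. For any rule, \eqref{eq:opt} and $3k\le r+1$ give
\begin{equation}\label{eq:eig}
k\lambda_{r+1}\le\sum_{i=2k+1}^{3k}\lambda_i\le W(z).
\end{equation}
We have $W^{\rm S}(z)\le\tau_k/k^2$, $W^{\rm DQ1}(z)\le W^{\rm DQ}(z)\le2\tau_k$, and
\begin{equation}\label{eq:WD}
W^{\rm D}(z)\le\frac{(1+r/k)^2}{2r}\,\tau_k .
\end{equation}

For the half order rule, set $y_j=y_{2N-2-j}=z^{j+1}$ for $0\le j\le N-1$, and let $y(\xi)=\sum_jy_j\xi^j$. Since $z^1=0$, the data \eqref{eq:half} for $z$ are among the coefficients of $(1-\xi)^{1/2}y(\xi)$. Parseval's identity and the Cauchy--Schwarz inequality yield
\[
W^{\rm H}(z)\le\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\theta}|\,\|y(e^{i\theta})\|^2\,d\theta\le2\|z\|_2\|\partial z\|_2\le\frac{2\tau_k}k .
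\]
Since $k\ge r/4$, the eigenvalue bounds follow from \eqref{eq:eig}.

For the last claim, let $Y$ instead be spanned by $\partial^iu^j$, where $0\le i<m$ and $j$ is the first index of a block, whenever these are defined. Then $\dim Y\le mk$, and $z=u-P_Yu$ has $z^1=0$. Applying \eqref{eq:poincare} to $\partial z,\dots,\partial^{m-1}z$ gives
\[
\tau_{mk}\le\|\partial z\|_2^2\le k^{2-2m}\|\partial^mu\|_2^2\le2k^{2-2m}
\]
for every $k\ge1$. The claim follows because $\tau_k$ is nonincreasing and $\tau_0\le C$.
\end{proof}

Taking $r=3k$ in \eqref{eq:eig} and \eqref{eq:WD} gives a bound that needs no smoothness assumption.

\begin{corollary}\label{cor:instance}
For arbitrary snapshots and every $k\ge1$,
\[
E_{3k}(L_{3k}^{\rm D},u)^2\le\frac{8}{3k^2}\sum_{i>k}\lambda_i^{\rm DQ1}.
\]
\end{corollary}

The bound in \cite[Theorem 3.4]{LS} is $E_k(L^{\rm DQ1},u)^2\le2\tau_k$. With three times as many modes, the damped rule improves this bound by a factor of order $k^2$ for all data.

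We also need discrete versions of the Gagliardo--Nirenberg inequality and of the logarithmic inequality of Brezis and Gallouet \cite{BG}.

\begin{lemma}\label{lem:ineq}
For $g\in\R^N$, $\Lambda\ge1$, and $0\le i<m$,
\begin{align}
\|\partial^ig\|_\infty&\le C\Lambda^i\big(\Lambda^{1/2}\|g\|_2+\Lambda^{-m+1/p}\|\partial^mg\|_p\big),\label{eq:GN}\\
\|g\|_\infty&\le C\sqrt{\log2\Lambda}\;W^{\rm H}(g)^{1/2}+\Lambda^{-1/2}\|\partial g\|_2 .\label{eq:BG}
\end{align}
\end{lemma}

\begin{proof}
Let $K=\lceil1/(\Lambda\dt)\rceil\le N-1$. If $K\le m$, then $1/\dt\le m\Lambda$, and \eqref{eq:GN} follows from $\|\partial^ig\|_\infty\le2^i\dt^{-i-1/2}\|g\|_2$. Otherwise, consider any window of $K$ consecutive indices, and note that $1/\Lambda\le K\dt\le2/\Lambda$. Let $P$ be the polynomial of degree less than $m$ that matches $g$ at the first $m$ points of the window. H\"older's inequality and repeated summation give, on the window,
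\[
|\partial^i(g-P)|\le C\Lambda^{i-m+1/p}\|\partial^mg\|_p,\qquad0\le i<m .
\]
Also, $|\partial^iP|\le C\Lambda^{i+1/2}\|P\|_2$, with the norm taken over the window. This constant is independent of $K$, since on polynomials of degree less than $m$ the norms $(K^{-1}\sum_{l<K}P(l/K)^2)^{1/2}$, $K>m$, converge to the $L^2(0,1)$ norm. Combining these bounds with $\|P\|_2\le\|g\|_2+(2/\Lambda)^{1/2}\max|g-P|$ proves \eqref{eq:GN}.

For \eqref{eq:BG}, let $w=L^{\rm H}g$, and put $g^j=g^1$ for $j<1$ and $b_n=0$ for $n<0$. The mean of $g^{j+1},\dots,g^{j+2-K}$ differs from $g^{j+1}$ by at most $\Lambda^{-1/2}\|\partial g\|_2$. By \eqref{eq:halfinv}, this mean equals
\[
w^1+\sum_{i=1}^j\bar b_{j-i}w^{i+1},\qquad\bar b_n=\frac1K\sum_{l=0}^{K-1}b_{n-l}\le\frac{C}{\sqrt{K+n}} .
\]
Since $N/K\le2\Lambda$, we have $\sum_{0\le n<N}\bar b_n^2\le C\log2\Lambda$. Apply the Cauchy--Schwarz inequality.
\end{proof}

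\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Write $\sigma=\lambda_{r+1}^{1/2}$. On $\cF^{m,p}$, Lemma \ref{lem:eig} gives
\begin{equation}\label{eq:sigma}
\sigma^{\rm S}\le Cr^{-m-1/2},\qquad\sigma^{\rm D},\ \sigma^{\rm H}\le Cr^{-m},\qquad\sigma^{\rm DQ},\ \sigma^{\rm DQ1}\le Cr^{-m+1/2}.
\end{equation}
For $r=1$ these bounds hold because $W(u)\le C$ for each rule. Lemma \ref{lem:scalar} now gives (b) and (d), and (d) gives (a).

The sequences $g$ in Lemma \ref{lem:scalar} satisfy $W(g)\le\sigma^2$ and $\|g\|_{m,p}\le1$. For (c), use \eqref{eq:GN} with $i=0$ and $\Lambda=r^{1+2\gamma}$, for which
\begin{equation}\label{eq:balance}
\Lambda^{1/2}r^{-m-1/2}=\Lambda^{-m+1/p}=r^{-m+\gamma}.
\end{equation}
For (e), use \eqref{eq:BG} with $\Lambda=r^{2m}$.
\end{proof}

\subsection{Optimality}

In this subsection, orthogonality in $\R^N$ refers to the inner product of $\|\cdot\|_2$. The vectors $s_l^j=\sqrt2\sin(l\pi t_j)$, $1\le l\le N-2$, are orthonormal. For $8n\le N-2$, let
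\[
B_n=\spn\{s_l:4n<l\le8n\}.
\]
On odd periodic extensions, $\partial$ multiplies the Fourier components of frequency $\pm l\pi$ by factors whose modulus lies between $2l$ and $\pi l$. Hence, for $h\in B_n$ and $0\le k\le m$,
\begin{equation}\label{eq:bern}
\|\partial^kh\|_2\le Cn^k\|h\|_2,\qquad\|\partial h\|_2\ge8n\|h\|_2 .
\end{equation}
By Bessel's inequality, every orthonormal system $\{h_a\}\subset B_n$ satisfies, at each index $j$,
\begin{equation}\label{eq:bessel}
\sum_a|\partial^kh_a^j|^2\le\sum_{4n<l\le8n}|\partial^ks_l^j|^2\le8n(8\pi n)^{2k}.
\end{equation}

Now fix an arbitrary rule. Diagonalizing $W$ on $B_n$ gives a number $\omega_n\ge0$ and an orthogonal splitting $B_n=B_n^-\oplus B_n^+$ into spaces of dimension $2n$, with
\[
W(h)\le\omega_n\|h\|_2^2\ \text{ on }B_n^-,\qquad W(h)\ge\omega_n\|h\|_2^2\ \text{ on }B_n^+ .
\]

\begin{lemma}\label{lem:decoy}
Let $N\ge8r+2$, and let $g\in\R^N$ satisfy $W(g)\le\omega_rr^{-2m-1}$. There are $h_1,\dots,h_r$ satisfying the assumptions of Lemma \ref{lem:hide} with $\beta=\omega_rr^{-2m-1}$, such that the data \eqref{eq:hide} have $\|u\|_{m,p}\le\|g\|_{m,p}+C$. Consequently,
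\[
\cE_r(L)\ge\frac{\|g\|_\infty}{\|g\|_{m,p}+C}.
\]
\end{lemma}

\begin{proof}
The vectors $h\in B_r^+$ with $(Lg)^TLh=0$ form a space of dimension at least $2r-1\ge r$. Choose $r$ orthonormal vectors in it and multiply them by $2r^{-m-1/2}$. The bound on $u$ follows from \eqref{eq:bessel}. Rescaling $u$ does not change $X_r$, which gives the last claim.
\end{proof}

The next lemma constructs a peak that the rule weights too lightly. It combines several frequency bands at one time, which is found by averaging.

\begin{lemma}\label{lem:peak}
Let $I$ be a nonempty set of positive integers, any two of which differ by a factor of at least two, with $8\max I\le N-2$. Let $r\in I$ maximize $\omega_n/n$ over $I$. There is $g\in\R^N$ with $g^1=0$ and
\begin{gather*}
W(g)\le\omega_rr^{-2m-1},\qquad\|g\|_\infty\ge r^{-m}\sqrt{|I|/14},\\
\|g\|_{m,p}\le Cr^{-m}(\max I)^{m-1/p},\qquad\|g\|_2\le Cr^{-m}(\min I)^{-1/2}.
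\end{gather*}
\end{lemma}

\begin{proof}
For $n\in I$, let $\{h_{n,a}\}_{a=1}^{2n}$ be an orthonormal basis of $B_n^-$. The spaces $B_n$, $n\in I$, are mutually orthogonal. For $1\le l\le N-1$, define
\[
g_l=\sum_{n\in I}\frac1n\sum_{a=1}^{2n}h_{n,a}^l\,h_{n,a}\in\R^N .
\]
All these vectors vanish at the indices $1$ and $N$. Orthonormality therefore gives
\[
\sum_{l=1}^{N-1}\dt\,g_l^l=2|I|,\qquad\sum_{l=1}^{N-1}\dt\,W(g_l)=\sum_{n\in I}\frac1{n^2}\sum_aW(h_{n,a})\le\frac{2|I|\omega_r}r .
\]
By \eqref{eq:bessel}, $0\le g_l^l\le8|I|$. Thus $g_l^l\ge|I|$ for at least one seventh of the indices $l$. One of these indices has $W(g_l)\le14|I|\omega_r/r$. For this $l$, put $g=r^{-m}(14|I|)^{-1/2}g_l$. The first two bounds follow.

Let $y_n$ be the term with index $n$ in $g_l$. By \eqref{eq:bern} and \eqref{eq:bessel}, $\|\partial^ky_n\|_2\le Cn^{k-1/2}$ and $\|\partial^ky_n\|_\infty\le Cn^k$. H\"older's inequality gives $\|\partial^ky_n\|_p\le Cn^{k-1/p}$. Summing the geometric series over $n\in I$ proves the remaining bounds.
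\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For (a), take $u=r^{-m-1/2}\sum_{4r<l\le8r}s_l\psi_l$ with orthonormal $\psi_l$. By \eqref{eq:bessel}, $\|u\|_{m,p}\le C$. Standard POD has $4r$ eigenvalues equal to $r^{-2m-1}$, so \eqref{eq:opt} and $N\dt\le2$ give $2d_r(u)^2\ge3r^{-2m}$. This also proves the lower bound in (d).

For (b), \eqref{eq:bern} shows that $\omega_r\ge64r^2$ for both DQ rules. The constant sequence $g^j=r^{-m+1/2}$ has $W(g)\le2r^{-2m+1}$ and $\|g\|_{m,p}\le C$. Apply Lemma \ref{lem:decoy}.

For (c), we have $\omega_r=1$. Let $\chi$ be a fixed smooth function with $\chi(0)=1$ that vanishes on $[1,\infty)$. Let $\Lambda=r^{1+2\gamma}$, so that $\Lambda\dt\le1$, and set $g^j=c_0\Lambda^{-m+1/p}\chi(\Lambda t_j)$. This sequence and its differences vanish outside the first $2/(\Lambda\dt)$ indices. Hence $\|g\|_{m,p}\le Cc_0$, and \eqref{eq:balance} gives $\|g\|_2^2\le Cc_0^2r^{-2m-1}$ and $g^1=c_0r^{-m+\gamma}$. Choose $c_0$ small and apply Lemma \ref{lem:decoy}.

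For (f), let $J=\lfloor\log_2R\rfloor$ and
\[
I=\Big\{2^i:\ \Big(1-\frac1{mp}\Big)J\le i\le J\Big\}.
\]
Then $|I|\ge J/(mp)$. Every $r\in I$ satisfies $\sqrt{R/2}\le r\le R$ and $r^m\ge(\max I)^{m-1/p}$. Lemma \ref{lem:peak} therefore provides $r$ and $g$ with $W(g)\le\omega_rr^{-2m-1}$, $\|g\|_{m,p}\le C$, and $\|g\|_\infty\ge cr^{-m}\sqrt{\log R}$. Apply Lemma \ref{lem:decoy}.
\end{proof}

The example in (b) shows why ordinary DQs lose accuracy. They give so much weight to small oscillations that POD discards a larger steady component.

\section{Reduced Order Modeling}\label{sec:rom}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $\nu>0$, and let $V^h\subset H_0^1(\Omega)$ be a finite element space. We use the norm $\|\nabla v\|_{L^2}$ on $H_0^1(\Omega)$. Constants may now also depend on $\Omega$ and $\nu$. The snapshots $u^j\in V^h$ solve the backward Euler discretization of the heat equation,
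\begin{equation}\label{eq:BE}
(\partial u^j,v)_{L^2}+\nu(\nabla u^{j+1},\nabla v)_{L^2}=(f^{j+1},v)_{L^2}\qquad\forall v\in V^h .
\end{equation}
We allow arbitrary forcing, so every sequence in $V^h$ is a solution for some $f$. The ROM solution $u_r^j\in X_r$ satisfies \eqref{eq:BE} for all $v\in X_r$, with $u_r^1=R_ru^1$. Here $R_r$ is the Ritz projection onto $X_r$, which equals $\Pi_r$ when $X=H_0^1(\Omega)$.

As in \cite{Koc,LS}, write $e=u-u_r=\eta-\phi$ with $\eta=u-R_ru$. Then $\phi^1=0$ and
\[
(\partial\phi^j,v)_{L^2}+\nu(\nabla\phi^{j+1},\nabla v)_{L^2}=(\partial\eta^j,v)_{L^2}\qquad\forall v\in X_r .
\]
Let $\{v_k\}$ be an $L^2$ orthonormal basis of $X_r$ with $\nu(\nabla v_k,\nabla v_l)_{L^2}=\mu_k\delta_{kl}$. Fix a time index $n$. Solving the error equation in this basis gives
\begin{equation}\label{eq:modal}
\phi^n=\sum_k(F(\mu_k),v_k)_{L^2}\,v_k,
\end{equation}
where, with $\zeta=(1+\mu\dt)^{-1}$,
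\begin{equation}\label{eq:F}
F(\mu)=\sum_{j=1}^{n-1}\dt\,\zeta^{n-j}\partial\eta^j=\eta^n-\zeta^{n-1}\eta^1-(1-\zeta)\sum_{j=2}^n\zeta^{n-j}\eta^j .
\end{equation}
Thus $F(\mu)$ is $\eta^n$ minus a convex combination of the $\eta^j$. Also, $F(0)=\eta^n-\eta^1$ and $F(\infty)=0$.

We first show that the pointwise $L^2$ bound of \cite[Theorem 4.2]{LS} requires only a bound on $\kappa(L)$. In particular, the damped rule retains it.

\begin{theorem}\label{thm:tail}
Let $X=L^2(\Omega)$ or $X=H_0^1(\Omega)$. For every rule of full rank,
\[
\max_n\|e^n\|_{L^2}^2\le9\kappa(L)\sum_{i>r}\lambda_i\|\varphi_i-R_r\varphi_i\|_{L^2}^2,
\]
where the sum runs over the positive eigenvalues.
\end{theorem}

\begin{proof}
Extend $\{v_k\}$ to an $L^2$ orthonormal basis of $V^h$, and let $g_k^j=(\eta^j,v_k)_{L^2}$. By \eqref{eq:modal}, \eqref{eq:F}, and Lemma \ref{lem:scalar},
\[
(e^n,v_k)_{L^2}^2\le9\|g_k\|_\infty^2\le9\kappa(L)W(g_k).
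\]
Finally, $\sum_kW(g_k)$ is the squared Hilbert--Schmidt norm of $(I-R_r)UL^T$ as a map into $L^2$. The singular value decomposition of $UL^T$ shows that it equals the stated sum.
\end{proof}

\subsection{POD Space: $H_0^1(\Omega)$}

From now on, $X=H_0^1(\Omega)$. To obtain sharp rates we must avoid summing the eigenvalues. Let $\alpha_l\ge cl^{2/d}$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. Ky Fan's maximum principle for $(-\Delta)^{-1}$ states that every $L^2$ orthonormal system satisfies
\begin{equation}\label{eq:fan}
\sum_{l=1}^M\|\chi_l\|_{H^{-1}}^2\le\sum_{l=1}^M\alpha_l^{-1}.
\end{equation}
For $0\le a\le b\le\infty$, define the square variation
\[
\Var[a,b]=\sup_{a\le y_0<\cdots<y_M\le b}\Big(\sum_i\|F(y_i)-F(y_{i-1})\|_X^2\Big)^{1/2}.
\]
It is at most the total variation of $F$ on $[a,b]$, which is finite, and it is subadditive over adjacent intervals. The next lemma combines \eqref{eq:fan} with dyadic chaining of Rademacher--Menshov type.

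\begin{lemma}\label{lem:chain}
We have $\|e^n\|_{L^2}\le C\big(\|\eta^1\|_X+\Var[0,\infty]\big)$.
\end{lemma}

\begin{proof}
Let $V=\Var[0,\infty]$. Since $\|\eta^n\|_X\le\|\eta^1\|_X+V$, it suffices to show that $\|\phi^n\|_{L^2}\le CV$. We may assume $V>0$. Set $x_k=\Var[0,\mu_k]^2/(2V^2)\in[0,1)$. Concatenating partitions shows that
\[
\|F(\mu_k)-F(\mu_l)\|_X^2\le2V^2|x_k-x_l| .
\]
For each dyadic interval $I\subset[0,1)$ containing some $x_k$, let $F_I=F(\mu_k)$ for one such $k$. Put $\delta_I=F_I-F_{I'}$, where $I'$ is the parent of $I$, and put $\delta_{[0,1)}=F_{[0,1)}$. Then $\|\delta_I\|_X^2\le4|I|V^2$ and $F(\mu_k)=\sum_{I\ni x_k}\delta_I$. Let $Q_I$ be the $L^2$ orthogonal projection onto $\spn\{v_k:x_k\in I\}$. By \eqref{eq:modal},
\[
\phi^n=\sum_{i\ge0}\ \sum_{|I|=2^{-i}}Q_I\delta_I .
\]
For fixed $i$, normalize the nonzero vectors $Q_I\delta_I$ to obtain at most $2^i$ functions $\chi_I$ that are orthonormal in $L^2$. By \eqref{eq:fan} and $\alpha_l^{-1}\le Cl^{-1/(2d)}$,
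\[
\Big\|\sum_{|I|=2^{-i}}Q_I\delta_I\Big\|_{L^2}^2=\sum_{|I|=2^{-i}}(\delta_I,\chi_I)_{L^2}^2\le4V^22^{-i}\sum_{l=1}^{2^i}\alpha_l^{-1}\le CV^22^{-i/(2d)} .
\]
Take square roots and sum over $i$.
\end{proof}

To estimate the variation, let $[z]_q=\sup_{\|x\|_X\le1}\|(z,x)_X\|_q$ for a sequence $z$ in $X$.

\begin{lemma}\label{lem:var}
For $\Lambda>0$, $\mu>0$, and $2\le q\le\infty$,
\begin{gather*}
\Var[0,\Lambda]\le\|\eta^1\|_X+4\Lambda^{1/2}[\eta]_2,\qquad\Var[\Lambda,\infty]\le2\Lambda^{-1+1/q}[\partial\eta]_q,\\
\|F'(\mu)\|_X\le3\|\eta\|_\infty/\mu .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\mu\,d\zeta/d\mu=-\zeta(1-\zeta)$. The numbers $a_i=-\mu\frac d{d\mu}\zeta^i=i\zeta^i(1-\zeta)$ satisfy $0\le a_i\le1$ and $\sum_{i\ge1}\dt\,a_i=1/\mu$. The first formula in \eqref{eq:F} and H\"older's inequality give $\|F'(\mu)\|_X\le\mu^{-2+1/q}[\partial\eta]_q$. Integrating proves the second bound.

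In the second formula in \eqref{eq:F}, the term $\zeta^{n-1}\eta^1$ has total variation at most $\|\eta^1\|_X$, and its derivative has norm at most $\|\eta^1\|_X/\mu$. The numbers
\[
c_i=\mu\frac d{d\mu}\big[(1-\zeta)\zeta^i\big]=(1-\zeta)(\zeta^{i+1}-a_i),\qquad i\ge0,
\]
satisfy $\sum_i|c_i|\le2$ and $|c_i|\le1-\zeta\le\mu\dt$. Thus the derivative of the last term in \eqref{eq:F} is bounded both by $2\|\eta\|_\infty/\mu$ and by $2\mu^{-1/2}[\eta]_2$. The other two bounds follow.
\end{proof}

The next result transfers any projection error bound, including those of Section \ref{sec:convex}, to the ROM.

\begin{theorem}\label{thm:transfer}
Let $X=H_0^1(\Omega)$. For every rule and all snapshots,
\[
\max_n\|e^n\|_{L^2}\le C\sqrt{\log2N}\,E_r(L,u).
\]
If $d=1$, the logarithmic factor can be omitted.
\end{theorem}

\begin{proof}
Let $E=E_r(L,u)=\|\eta\|_\infty$, so that $\|F(\mu)\|_X\le2E$. If $d=1$, then \eqref{eq:modal} and \eqref{eq:fan} give $\|\phi^n\|_{L^2}^2\le4E^2\sum_l\alpha_l^{-1}\le CE^2$. For general $d$, Lemma \ref{lem:var} with $q=\infty$ gives $\Var[0,1]+\Var[1/\dt,\infty]\le CE$. It also gives $\|F(\mu)-F(\mu')\|_X^2\le4E\cdot3E\log(\mu'/\mu)$ for $\mu<\mu'$. Hence $\Var[1,1/\dt]^2\le12E^2\log N$, and Lemma \ref{lem:chain} applies.
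\end{proof}

\subsection{Optimality}

Let $\cE_r^{\rm ROM}(L)$ be the supremum of $\max_n\|e^n\|_{L^2}$ over all $u\in\cF^{m,p}$ with values in $V^h$. We call $V^h$ \textit{rich for rank $r$} if $\dim V^h>r$, the smallest eigenvalue of the discrete Dirichlet Laplacian is at most $2\alpha_1$, and the largest is at least $r$. Standard finite element spaces have this property on all sufficiently fine meshes.

\begin{theorem}\label{thm:rom}
Let $X=H_0^1(\Omega)$ and $d\ge1$. Statements (b)--(f) of Theorem \ref{thm:main} hold with $\cE_r^{\rm ROM}$ in place of $\cE_r$. Moreover, $\cE_r^{\rm ROM}(L)\ge cr^{-m}$ for every rule when $N\ge8r+2$. The upper bounds hold for every $V^h$. The lower bounds assume that $V^h$ is rich for rank $r$, or for rank $R$ in (f).
\end{theorem}

\begin{proof}
\textit{Lower bounds.} In \eqref{eq:hide}, take the $\psi_i$ to be $X$ orthonormal eigenfunctions of the discrete Laplacian, with $\psi_0$ belonging to the smallest eigenvalue. They are also orthogonal in $L^2$. Since $u_r^n\in\spn\{\psi_1,\dots,\psi_r\}$, we have $\|e^n\|_{L^2}\ge(2\alpha_1)^{-1/2}|g^n|$. The earlier choices of $g$ prove (b), (c), and (f). Lemma \ref{lem:peak} with $I=\{r\}$ and Lemma \ref{lem:decoy} give the bound for every rule, and hence (d).

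\textit{Upper bounds.} The five rules have full rank, so the error vanishes for $r\ge N$. Assume $r\dt\le1$, and let $\sigma=\lambda_{r+1}^{1/2}$. For $\|x\|_X\le1$, the sequence $g=(\eta,x)_X$ has $W(g)\le\sigma^2$ and $\|g\|_{m,p}\le1$. The term $\|\eta^1\|_X$ in Lemma \ref{lem:chain} is bounded by Theorem \ref{thm:main}. It remains to bound $\Var[0,\infty]$, using Lemma \ref{lem:var} and \eqref{eq:sigma}.

For the two DQ rules, $[\eta]_2+[\partial\eta]_2\le C\sigma$. Take $\Lambda=1$ and $q=2$.

For the damped rule, the matrix $(\rho^{|i-j|})$ has norm at most $(1+\rho)/(1-\rho)\le3/(r\dt)$. Thus $\|g\|_2^2\le3\sigma^2/r$, and \eqref{eq:damped} then gives $\|\partial g\|_2^2\le12r\sigma^2$. Take $\Lambda=r$ and $q=2$.

For standard POD, take $\Lambda=r^{1+2\gamma}$ and use \eqref{eq:balance}. If $m=1$, choose $q=p$. If $m\ge2$, choose $q=\infty$, since \eqref{eq:GN} with $i=1$ gives $[\partial\eta]_\infty\le C\Lambda r^{-m+\gamma}$.

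For the half order rule, \eqref{eq:halfinv}, Young's inequality, and $\sum_{i<N}b_i\le2\sqrt N$ give $\|\eta^1\|_X+[\eta]_2\le C\sigma$. With $q=2$ we obtain $\Var[0,1]+\Var[r^{2m},\infty]\le Cr^{-m}$. For the remaining interval, let $w=L^{\rm H}g$ and $a=\mu\dt$. By \eqref{eq:half} and \eqref{eq:F}, $(F(\mu),x)_X$ is the coefficient of $\xi^{n-1}$ in
\[
\frac{(1-\xi)^{1/2}}{1-\xi+a}\sum_{j=1}^{N-1}w^{j+1}\xi^j .
\]
For $\xi=e^{i\theta}$ with $|\theta|\le\pi$, the number $s=|1-\xi|$ satisfies $|1-\xi+a|^2\ge s^2+a^2$ and $2|\theta|/\pi\le s\le|\theta|$. Let $\mu<\mu'$ and $a'=\mu'\dt$. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align*}
\|F(\mu)-F(\mu')\|_X^2&\le\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\frac{s(a'-a)^2\,d\theta}{(s^2+a^2)(s^2+a'^2)}\\
&\le C\sigma^2\int_0^\infty\frac{\theta(a'^2-a^2)\,d\theta}{(\theta^2+a^2)(\theta^2+a'^2)}=C\sigma^2\log\frac{\mu'}\mu .
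\end{align*}
Therefore $\Var[1,r^{2m}]\le C\sigma\sqrt{\log2r}$, which completes the proof.
\end{proof}

Finally, we consider the pointwise gradient error. Here the factor $r^{1/2}$ cannot be removed, and ordinary DQs have the optimal order in one space dimension.

\begin{theorem}\label{thm:grad}
Let $X=H_0^1(\Omega)$.
\begin{itemize}
\item[(i)] If $d=1$, the rule $L^{\rm DQ1}$ gives $\max_n\|\nabla e^n\|_{L^2}^2\le C\lambda_{r+1}^{\rm DQ1}$ for all snapshots. In particular, $\max_n\|\nabla e^n\|_{L^2}\le Cr^{-m+1/2}$ on $\cF^{m,p}$.
\item[(ii)] Let $d\ge1$ and $N\ge8r+2$, and let $V^h$ be rich for rank $r$. For every rule of full rank there is $u\in\cF^{m,p}$ with values in $V^h$ and $\max_n\|\nabla e^n\|_{L^2}\ge cr^{-m+1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), \eqref{eq:F} and Lemma \ref{lem:scalar} give $\|F(\mu)\|_X^2\le\lambda_{r+1}\sum_{i\ge1}\dt\,\zeta^{2i}\le\lambda_{r+1}/(2\mu)$. By \eqref{eq:modal} and \eqref{eq:fan},
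\[
\nu\|\nabla\phi^n\|_{L^2}^2=\sum_k\mu_k(F(\mu_k),v_k)_{L^2}^2\le\frac{\lambda_{r+1}}2\sum_l\alpha_l^{-1}.
\]
The series converges for $d=1$. Combine this with $\|\eta^n\|_X^2\le2\lambda_{r+1}$ and \eqref{eq:sigma}.

For (ii), Theorem \ref{thm:rom} and the Poincar\'e inequality cover any bounded range of $r$, so we may assume that $r$ is large. Take $g$ from Lemma \ref{lem:peak} with $I=\{r\}$, and choose $n$ with $|g^n|\ge r^{-m}/\sqrt{14}$. Let $y_1$ and $y_*$ be $X$ normalized discrete eigenfunctions for the smallest and largest eigenvalues. Let $\epsilon^2=A/r$, with a constant $A\ge1$ to be fixed, and put
\[
\psi_0=\sqrt{1-\epsilon^2}\,y_1-\epsilon y_*,\qquad\psi_1=\epsilon y_1+\sqrt{1-\epsilon^2}\,y_* .
\]
Let $\psi_2,\dots,\psi_r$ be further orthonormal eigenfunctions. Lemma \ref{lem:decoy} gives data with $\|u\|_{m,p}\le C$. Since $L$ has full rank, $\omega_r>0$. Thus $X_r=\spn\{\psi_1,\dots,\psi_r\}$ and $\eta=g\psi_0$.

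The function $\psi_1$ is orthogonal to $\psi_2,\dots,\psi_r$ in both inner products. It is therefore an eigenfunction of the reduced problem, with $\mu=\nu/\|\psi_1\|_{L^2}^2\le Cr/A$. Using $g^1=0$, the second formula in \eqref{eq:F} gives $F(\mu)=\vartheta\psi_0$ with
\[
|\vartheta|\ge|g^n|-\mu^{1/2}\|g\|_2\ge\big(14^{-1/2}-CA^{-1/2}\big)r^{-m}.
\]
Fix $A$ so that $|\vartheta|\ge r^{-m}/8$. For large $r$, richness gives $(\psi_0,\psi_1)_{L^2}\ge c\epsilon$ and $\|\psi_1\|_{L^2}^2\le C\epsilon^2$. By \eqref{eq:modal},
\[
\|\nabla e^n\|_{L^2}\ge|(\phi^n,\psi_1)_X|=|\vartheta|\,\frac{(\psi_0,\psi_1)_{L^2}}{\|\psi_1\|_{L^2}^2}\ge cr^{-m+1/2}.
\]
Rescaling $u$ completes the proof.
\end{proof}

\section{Conclusions}

We have treated the POD data set as a design variable and compared the resulting pointwise errors with Kolmogorov widths. On convex classes whose widths are $O(r^{-m})$ with $m>1/2$, a fixed nonredundant rule for each rank attains that rate. On the Sobolev classes considered here, ordinary DQs give a worse rate than snapshots alone, while DQs damped on the time scale $1/r$ give the optimal rate. For nested POD spaces and $p<\infty$, DQs of order one half attain the optimal rate with the smallest possible logarithmic loss. These conclusions carry over to the $L^2$ ROM error for the heat equation with the $H_0^1$ POD basis.

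The rates are worst case statements and do not rank the approaches on each individual problem. We have not carried out numerical experiments. The rule in Theorem \ref{thm:convex} is obtained from a minimax problem, and we make no claim about the cost of computing it. The endpoint $m=1/2$ in Corollary \ref{cor:rate}, the exact rate of the gradient error for $d\ge2$, and ROMs for nonlinear equations are not treated here.

\begin{thebibliography}{99}

\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. {\em SIAM J. Math. Anal.}, 43(3):1457--1472, 2011.

\bibitem{BG} H.~Brezis and T.~Gallouet. Nonlinear Schr\"odinger evolution equations. {\em Nonlinear Anal.}, 4(4):677--681, 1980.

\bibitem{DKU} M.~Dolbeault, D.~Krieg, and M.~Ullrich. A sharp upper bound for sampling numbers in $L_2$. {\em Appl. Comput. Harmon. Anal.}, 63:113--134, 2023.

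\bibitem{FHU} H.~Fichtenberger, M.~Henzinger, and J.~Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In {\em Proceedings of the 40th International Conference on Machine Learning}, 2023.

\bibitem{GJN1} B.~Garc\'ia-Archilla, V.~John, and J.~Novo. POD-ROMs for incompressible flows including snapshots of the temporal derivative of the full order solution. {\em SIAM J. Numer. Anal.}, 2023. arXiv:2206.09123.

\bibitem{GJN2} B.~Garc\'ia-Archilla, V.~John, and J.~Novo. Second order error bounds for POD-ROM methods based on first order divided differences. arXiv:2306.03550, 2023.

\bibitem{GN} B.~Garc\'ia-Archilla and J.~Novo. Pointwise error bounds in POD methods without difference quotients. arXiv:2407.17159, 2024.

\bibitem{HT} A.~Hannukainen and V.~Toresen. A priori error analysis for one-parameter Lagrange and POD reduced order methods. arXiv:2609.34865, 2026.

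\bibitem{IW} T.~Iliescu and Z.~Wang. Are the snapshot difference quotients needed in the proper orthogonal decomposition? {\em SIAM J. Sci. Comput.}, 36(3):A1221--A1250, 2014.

\bibitem{JZ} B.~Jin and Z.~Zhou. An analysis of Galerkin proper orthogonal decomposition for subdiffusion. {\em ESAIM Math. Model. Numer. Anal.}, 51(1):89--113, 2017.

\bibitem{Koc} B.~Koc, S.~Rubino, M.~Schneier, J.~R. Singler, and T.~Iliescu. On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition. {\em SIAM J. Numer. Anal.}, 59(4):2163--2196, 2021.

\bibitem{KO} T.~Kostova-Vassilevska and G.~M. Oxberry. Model reduction of dynamical systems by proper orthogonal decomposition: error bounds and comparison of methods using snapshots from the solution and the time derivatives. {\em J. Comput. Appl. Math.}, 330:553--573, 2018.

\bibitem{KU} D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. {\em Found. Comput. Math.}, 21:1141--1151, 2021.

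\bibitem{KV} K.~Kunisch and S.~Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. {\em Numer. Math.}, 90(1):117--148, 2001.

\bibitem{LS} S.~K. Locke and J.~R. Singler. A new approach to proper orthogonal decomposition with difference quotients. arXiv:2106.10224, 2021. Published by S.~L. Eskew and J.~R. Singler in {\em Adv. Comput. Math.}, 49(2):13, 2023.

\bibitem{NU} S.~Neumayer and T.~Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

\bibitem{PW} S.~J. Prais and C.~B. Winsten. Trend estimators and serial correlation. Cowles Commission Discussion Paper 383, 1954.

\bibitem{Sion} M.~Sion. On general minimax theorems. {\em Pacific J. Math.}, 8(1):171--176, 1958.

\end{thebibliography}

\end{document}
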